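\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\usepackage{appendix}
\usepackage{cite}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}{\bm{\gamma}^{\natural}}
\newcommand{\gt}{\tilde{\bm{\gamma}}}
\newcommand{\gmin}{\gamma^{\natural}_{\min}}
\newcommand{\gmax}{\gamma^{\natural}_{\max}}
\newcommand{\Sy}{\bm{\Sigma}_{\bm y}}
\newcommand{\Sh}{\widehat{\bm{\Sigma}}_{\bm y}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Covariance-Based Recovery Guarantees\\ for Massive MIMO Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

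\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof that covariance-based $\ell_1$-minimization supports on the order of $D^2/\log^2(eN/D)$ active users, given $N$ random codewords of length $D$. Earlier proofs, including that of You, Wang, Liang, Han and Bai, rest on a restricted isometry theorem for matrices with heavy-tailed columns. We replace that theorem by adding the columns one at a time, largest coefficient first, and summing by parts. The error bound printed by You et al.\ needs one correction: it is false in the $\ell_1$ norm, as a counterexample shows. We prove it in the $\ell_2$ norm under the original hypotheses, and in the $\ell_1$ norm with a necessary factor $\sqrt K$, where $K$ is the number of active users. Their two guarantees for one-step thresholding are proved as stated, and are extended from a linear to a quadratic number of users.
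\end{abstract}

\section{Introduction}

In massive machine type communication, a base station~(BS) serves a large population of devices, few of which transmit at any given time. Unsourced random access~\cite{polyanskiy} gives all devices one codebook $\bm A=[\bm a_1,\dots,\bm a_N]\in\mathbb C^{D\times N}$ and asks the BS only for the list of transmitted codewords. Over a fading block of $D$ channel uses, a BS with $M$ antennas observes
\begin{equation}\label{eq:model}
\bm Y=\bm A\,\mathrm{diag}(\gn)^{1/2}\bm H+\bm Z\in\mathbb C^{D\times M},
\end{equation}
where $\bm H$ is the channel matrix, $\bm Z$ is noise, and $\gn\in\mathbb R_+^N$ lists the received powers of the codewords. The task is to locate the $K$ nonzero entries of $\gn$ without knowing $\bm H$.

The covariance of the columns of $\bm Y$ provides $D^2$ linear measurements of $\gn$, so $K$ may be much larger than $D$. You, Wang, Liang, Han and Bai~\cite{you} analyzed two ways of using these measurements. Their Theorem~1 treats $\ell_1$-minimization for $K$ up to order $D^2/\log^2(eN/D)$. Their Theorems~3 and~4 treat a single thresholding step, the first stage of their decoder, for $K$ up to order $D/\log(DN)$. The problem studied here is to prove these guarantees by elementary means.

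\subsection{Prior Work}

The quadratic scaling law for robust recovery is due to Haghighatshoar, Jung, Caire and Fengler~\cite{hjc,fhjc,fj}. They center the matrices $\bm a_k\bm a_k^*$ and show that the result has sub-exponential marginals. For spherical codewords, the proof in~\cite{fj} uses concentration on the sphere and a Hanson--Wright inequality for dependent coordinates~\cite{adamczak}. A theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann~\cite[Theorem~3.3]{alpt} then gives the restricted isometry property~(RIP). Finally, the RIP is converted into a robust null space property, and that into an error bound~\cite{fr}. Theorem~1 of~\cite{you} quotes this chain of results, and the scaling laws in~\cite{chen,wang} rely on it as well.

The difficulty lies in~\cite{alpt}, which is the closest antecedent of our argument. That proof decouples the off-diagonal part of the Gram matrix, splits a sparse vector into blocks according to the sizes of its entries, and builds a separate net for each block. Related treatments, including heavier tails, appear in~\cite{talagrand,glpt}. More recently, Plan and Vershynin~\cite{pv} obtained deviation bounds on arbitrary sets from decoupling and the majorizing measure theorem. They need sub-Gaussian columns, and the sub-Gaussian norm of the present columns is too large to give quadratic scaling. Diao et al.~\cite{diao} state a sub-exponential extension, based on decoupling and generic chaining.\footnote{The increment estimate in~\cite[Theorem~4.1]{diao} is derived for unit columns whose $\psi_\alpha$-norm bound is at least one. The present application needs a bound of order $1/D$.}

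Thresholding of averaged squared correlations is a classical method for joint sparse recovery; see, e.g.,~\cite{baron}. Its analysis in~\cite{you} bounds each cross-correlation by the mutual coherence, which restricts $K$ to be at most linear in $D$.

\subsection{Contributions}

Our main contribution is a direct proof of the following inequality (Lemma~\ref{lem:key}). With probability at least $1-e^{-t}$, all $\bm v\in\mathbb R^N$ satisfy
\begin{equation}\label{eq:intro}
\left|\,\Big\lVert\sum_{k=1}^N v_k(\bm a_k\bm a_k^*-\bm I)\Big\rVert_F-\sqrt{D(D-1)}\,\nm{\bm v}_2\right|
\le 4t\nm{\bm v}_\infty+5\log(12DN^2)\nm{\bm v}_1 .
\end{equation}
The idea is to build the sum term by term. Each term would obey Pythagoras' theorem were it not for its component along the preceding partial sum. One union bound shows that the first $s$ of these components total $O(t+s\log(DN))$, in every order of summation. We then choose the order in which the coefficients decrease in magnitude, and sum by parts. There is no decoupling, chaining or block decomposition. Since~\eqref{eq:intro} is not restricted to sparse vectors, it applies directly to the recovery error, so the passage through the RIP and the null space property also disappears.

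One statement of~\cite{you} has to be changed. Its Theorem~1 is false as printed, because the $\ell_1$ bound lacks a factor $\sqrt K$ (Proposition~\ref{prop:counter}). Our Theorem~\ref{thm:l1} restores this factor and proves the printed bound for the $\ell_2$ error, with the original conditions on $K$ and $M$ and the original probability. The corrected statement is what the RIP of~\cite{fhjc} yields, so its novelty lies in the proof. Our Theorem~\ref{thm:threshold} contains Theorems~3 and~4 of~\cite{you} and allows the square of their bound on $K$ in terms of $D$. The coherence-based convergence result~\cite[Theorem~2]{you} is not revisited.

The other ingredients are known, and we prove each one in the form needed. The centering comes from~\cite{hjc,fj}. Lemma~\ref{lem:mgf} combines the usual Gaussian computation, as in~\cite{lm}, with a standard use of Jensen's inequality. Lemma~\ref{lem:noise} is the sample covariance bound of~\cite{hjc,fhjc}. Revealing the variables of a quadratic form one at a time is a classical martingale device. Comparisons of $\ell_2$ and $\ell_1$ norms have replaced the RIP before~\cite{kt,rwy}, and the cone argument in Appendix~\ref{app:l1} is that of~\cite{crt}.

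Section~\ref{sec:prelim} fixes the model and the two estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, use $^*$ for the conjugate transpose, and let $\bm I$ be the $D\times D$ identity. Logarithms are natural. Hermitian matrices form a real inner product space under $\ip{\bm U}{\bm V}=\tr(\bm U\bm V)$, with norm $\nm{\cdot}_F$. The restriction of a vector $\bm v$ to an index set $S$ is $\bm v_S$. We let $S^\natural=\mathrm{supp}(\gn)$ and $K=|S^\natural|\ge1$. The smallest and largest nonzero entries of $\gn$ are $\gmin$ and $\gmax$, and $c_\gamma=\gmax/\gmin$. For $D\ge2$ and $\varepsilon\in(0,1)$, set
\[
d=\sqrt{D(D-1)},\qquad \Lambda=\log(12DN^2),\qquad \tau=\log\frac{(eD)^2}{\varepsilon}.
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Signal Model}

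Throughout, $\gn$ is fixed, and $\bm a_1,\dots,\bm a_N$ are independent and uniform on the sphere of radius $\sqrt D$ in $\mathbb C^D$. The entries of $\bm H$ and $\bm Z$ in~\eqref{eq:model} have laws $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma^2)$, and are independent of each other and of $\bm A$. Define
\[
\bm\Sigma(\bm\gamma)=\sum_{k=1}^N\gamma_k\bm a_k\bm a_k^*+\sigma^2\bm I,\qquad
\Sy=\bm\Sigma(\gn),\qquad \Sh=\frac1M\bm Y\bm Y^*,\qquad \bm\Delta=\Sh-\Sy .
\]
Given $\bm A$, the columns of $\bm Y$ are independent $\mathcal{CN}(\bm 0,\Sy)$ vectors, and $\tr\Sy=D(\nm{\gn}_1+\sigma^2)$. We also put
\[
\bm B_k=\bm a_k\bm a_k^*-\bm I,\qquad \B(\bm v)=\sum_{k=1}^Nv_k\bm B_k .
\]
Thus $\bm B_k$ is the orthogonal projection of $\bm a_k\bm a_k^*$ onto the traceless matrices, and $\nm{\bm B_k}_F=d$.

\subsection{Decoding}

The convex estimator of~\cite{you} is any solution $\gt$ of
\begin{equation}\label{eq:bp}
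\mathop{\mathrm{minimize}}_{\bm\gamma\in\mathbb R^N}\ \nm{\bm\gamma}_1
\quad\text{s.t.}\quad \nm{\bm\Sigma(\bm\gamma)-\Sh}_F\le\eta,
\qquad \eta:=D(\nm{\gn}_1+\sigma^2)\sqrt{\frac{c\,\tau}{M}},
\end{equation}
where $c$ is a numerical constant. The thresholding estimator computes the scores
\[
\Y_k=\bm a_k^*\Sh\bm a_k,\qquad k\in[N].
\]
It returns either the set $\hat S$ of indices of the $K$ largest scores or, when $K$ is unknown, the set $S^0$ of indices whose score exceeds the average $\frac1N\sum_k\Y_k$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Guarantees for the Convex Estimator}

The first theorem is the corrected form of~\cite[Theorem~1]{you}.

\begin{theorem}\label{thm:l1}
Let $c\ge4$. With probability at least $1-\varepsilon-e^{-D/24}$, problem~\eqref{eq:bp} is feasible and each solution satisfies
\begin{equation}\label{eq:main}
\frac{\nm{\gt-\gn}_1}{2\sqrt K}\le\nm{\gt-\gn}_2\le\frac{6\eta}{D}
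=\frac{6\sqrt c\,(\nm{\gn}_1+\sigma^2)}{\sqrt M}\sqrt{\log\frac{(eD)^2}{\varepsilon}},
\end{equation}
provided that
\begin{equation}\label{eq:hyp}
K\le\frac{c_3D(D-1)}{\log^2(eN/D)}\qquad\text{and}\qquad M\ge c\log\frac{(eD)^2}{\varepsilon},
\end{equation}
where $c_3>0$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:l1}.
\end{proof}

Under~\eqref{eq:hyp}, the statement in~\cite{you} is that $\nm{\gt-\gn}_1\le C\eta/D$ with probability at least $1-\varepsilon-e^{-c_2D}$, for universal $C,c_2>0$. The next proposition excludes this for every choice of the constants, since its parameters satisfy~\eqref{eq:hyp} once $D$ and $M$ are large. It also shows that $\sqrt K$ in~\eqref{eq:main} cannot be replaced by any function of $K$ that is $o(\sqrt K)$.

\begin{proposition}\label{prop:counter}
Fix any $c>0$ and let $\varepsilon=1/2$. Let $K=D$ and $N=D^2$, and let the nonzero entries of $\gn$ equal $1$. If $D$ is large enough, and $M$ is large enough in terms of $c$, $D$ and $\sigma$, then with probability at least $3/4$ problem~\eqref{eq:bp} is feasible and each solution satisfies
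\[
\nm{\gt-\gn}_1\ge\frac{\sqrt K}{8}\cdot\frac{\eta}{D}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The factor is lost in~\cite[Appendix~C]{you}, where a null space inequality is used in the $\ell_1$ norm with the constant belonging to the $\ell_2$ norm; compare~\cite[Eq.~(71)]{chen}. The conclusion of~\cite{you} about the number of detectable users is unaffected. Indeed, the $\ell_2$ bound controls every coordinate, so $S^\natural=\{k:\tilde\gamma_k>\gmin/2\}$ as soon as $6\eta/D<\gmin/2$.

\begin{remark}
Inequality~\eqref{eq:intro} also gives the RIP of $\B/d$ for sparsity up to order $D^2/\log^2(DN)$. This covers the whole range~\eqref{eq:hyp}. When $N$ is close to $D^2$, the results of~\cite{alpt,fj} reach the larger order $D^2/\log^2(eN/D^2)$. That refinement is not part of the theorem in~\cite{you}, and we do not recover it.
\end{remark}

\subsection{Guarantees for One-Step Thresholding}

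The mean interference from other users shifts all scores by a common amount, so only its fluctuation matters. The fluctuation grows like $\sqrt K$, whereas a coherence bound grows like $K$. This gives the following result.

\begin{theorem}\label{thm:threshold}
With probability at least $1-\varepsilon-D^{-3/2}$ we have $\hat S=S^\natural$, provided that
\begin{equation}\label{eq:hyp2}
M\ge1024\left(c_\gamma K+\frac{\sigma^2}{\gmin}\right)^2\log\frac{(eD)^2}{\varepsilon}
\qquad\text{and}\qquad
\sqrt K\le\frac{D}{128\,c_\gamma\log(DN)}.
\end{equation}
If in addition $K\le N/(3c_\gamma)$, then $S^\natural\subset S^0$ on the same event.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Theorems~3 and~4 of~\cite{you} are these two assertions, with unspecified constants and with $K$ in place of $\sqrt K$ in the second condition of~\eqref{eq:hyp2}. Both therefore follow. For bounded $c_\gamma$ and enough antennas, thresholding alone already identifies on the order of $D^2/\log^2(DN)$ users.

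\section{Conclusion}\label{sec:conclusion}

We have derived the quadratic scaling law for covariance-based $\ell_1$-minimization from a Gaussian integral, a union bound and summation by parts, and have corrected the norm in its error bound. The same integral gives quadratic scaling for one-step thresholding. The key lemma uses only that the columns are independent, have equal norms and have sub-exponential marginals, so it is available for other codebooks with these properties.

\appendix
\appendixpage

\section{Key Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:mgf}
Let $\bm x$ be $\mathcal{CN}(\bm0,\bm I)$, or uniform on the sphere of radius $\sqrt D$ in $\mathbb C^D$. For each Hermitian $\bm U$ with $\nm{\bm U}_F\le1/2$,
\[
\E\exp\ip{\bm x\bm x^*-\bm I}{\bm U}\le\exp\big(\nm{\bm U}_F^2\big).
\]
\end{lemma}
\begin{proof}
Let $\bm g\sim\mathcal{CN}(\bm0,\bm I)$, and let $u_i\in[-\frac12,\frac12]$ be the eigenvalues of $\bm U$. In an eigenbasis, the $|g_i|^2$ are independent exponential variables of mean one. Hence
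\[
\E\exp\ip{\bm g\bm g^*-\bm I}{\bm U}=\prod_i\frac{e^{-u_i}}{1-u_i}\le\prod_ie^{u_i^2}.
\]
The vector $\bm a=\sqrt D\,\bm g/\nm{\bm g}_2$ is uniform on the sphere and independent of $\nm{\bm g}_2$, so $\bm a\bm a^*=\E[\bm g\bm g^*\mid\bm a]$. Jensen's inequality gives the spherical case.
\end{proof}

\begin{lemma}\label{lem:key}
For each $t>0$, with probability at least $1-e^{-t}$,
\[
\big|\,\nm{\B(\bm v)}_F-d\nm{\bm v}_2\big|\le4t\nm{\bm v}_\infty+5\Lambda\nm{\bm v}_1\qquad\text{for all }\bm v\in\mathbb R^N.
\]
\end{lemma}
\begin{proof}
A \emph{list} of length $s$ is a sequence $(k_1,w_1),\dots,(k_s,w_s)$ with distinct $k_j\in[N]$ and integers $0<|w_j|\le DN$. There are at most $(2DN^2)^s$ such lists. For each one, define
\[
\bm P_j=\sum_{i\le j}w_i\bm B_{k_i},\qquad r_j=\nm{\bm P_j}_F,\qquad
\xi_j=\frac{|\ip{\bm B_{k_j}}{\bm P_{j-1}}|}{r_{j-1}},
\]
with $\xi_j=0$ when $r_{j-1}=0$.

\emph{Step 1: the union bound.} Fix a list. Since $\bm B_{k_j}$ is independent of its predecessors, Lemma~\ref{lem:mgf} with $\bm U=\pm\bm P_{j-1}/(2r_{j-1})$ gives
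\[
\E\big[e^{\xi_j/2}\mid\bm B_{k_1},\dots,\bm B_{k_{j-1}}\big]\le2e^{1/4}<3 .
\]
Thus $\E e^{(\xi_1+\dots+\xi_s)/2}\le3^s$. By Markov's inequality, the bound
\begin{equation}\label{eq:prefix}
\xi_1+\dots+\xi_s\le2t+2\Lambda s
\end{equation}
holds for all lists of all lengths, except with probability at most
\[
\sum_{s\ge1}(2DN^2)^s\,3^se^{-t-\Lambda s}=e^{-t}\sum_{s\ge1}2^{-s}=e^{-t}.
\]
We work on this event from now on; the rest of the proof is deterministic.

\emph{Step 2: approximate Pythagoras.} For any list, put $p_j=(r_{j-1}^2+d^2w_j^2)^{1/2}$ and $q_j=d(w_1^2+\dots+w_j^2)^{1/2}$. Expanding $r_j^2$ gives $|r_j^2-p_j^2|=2|w_j|\xi_jr_{j-1}$. As $r_{j-1}<p_j$, division by $r_j+p_j$ yields $|r_j-p_j|\le2|w_j|\xi_j$. Also $|p_j-q_j|\le|r_{j-1}-q_{j-1}|$, because $x\mapsto(x^2+d^2w_j^2)^{1/2}$ is $1$-Lipschitz. Starting from $r_0=q_0=0$, we obtain
\begin{equation}\label{eq:pyth}
|r_s-q_s|\le2\sum_{j=1}^s|w_j|\xi_j .
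\end{equation}

\emph{Step 3: summation by parts.} By homogeneity, assume $\nm{\bm v}_\infty=DN$. Round the entries of $\bm v$ toward zero to get an integer vector $\bm v'$. Arrange its nonzero entries, with their indices, in a list with $|w_1|\ge\dots\ge|w_n|$, and set $w_{n+1}=0$. Every initial segment is itself a list, so~\eqref{eq:prefix} gives
\[
\sum_{j=1}^n|w_j|\xi_j=\sum_{s=1}^n\big(|w_s|-|w_{s+1}|\big)(\xi_1+\dots+\xi_s)
\le2t|w_1|+2\Lambda\sum_{j=1}^n|w_j| .
\]
With~\eqref{eq:pyth}, this shows that $\big|\nm{\B(\bm v')}_F-d\nm{\bm v'}_2\big|\le4t\nm{\bm v}_\infty+4\Lambda\nm{\bm v}_1$. Replacing $\bm v'$ by $\bm v$ changes the left side by at most $2d\nm{\bm v-\bm v'}_1\le2DN\le\Lambda\nm{\bm v}_1$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $M\ge4\tau$, then $\nm{\bm\Delta}_F\le2D(\nm{\gn}_1+\sigma^2)\sqrt{\tau/M}$ with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
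Condition on $\bm A$ and choose orthonormal coordinates in which $\Sy=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$. Write the columns of $\bm Y$ as $\Sy^{1/2}\bm g_m$ with independent $\bm g_m\sim\mathcal{CN}(\bm0,\bm I)$. Let $\{\bm E_{ij}\}_{i,j\in[D]}$ be the standard orthonormal basis of the Hermitian matrices, in which $\bm E_{ij}$ is supported on the positions $(i,j)$ and $(j,i)$. Then
\[
\ip{\bm\Delta}{\bm E_{ij}}=\sqrt{\lambda_i\lambda_j}\,X_{ij},\qquad
X_{ij}=\frac1M\sum_{m=1}^M\ip{\bm g_m\bm g_m^*-\bm I}{\bm E_{ij}}.
\]
Put $\theta=\sqrt{\tau/M}\le1/2$. Lemma~\ref{lem:mgf} with $\bm U=\pm\theta\bm E_{ij}$ and Markov's inequality give $\Prob(|X_{ij}|>2\theta)\le2e^{M\theta^2-2M\theta^2}=2e^{-\tau}$. Hence, except with probability $2D^2e^{-\tau}\le\varepsilon$, we have $\nm{\bm\Delta}_F^2\le4\theta^2\sum_{i,j}\lambda_i\lambda_j=(2\theta\tr\Sy)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

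\begin{proof}
We first check that, for small enough $c_3$, condition~\eqref{eq:hyp} implies
\begin{equation}\label{eq:small}
\Lambda\sqrt K\le D/60 .
\end{equation}
Suppose $N\ge D$, and put $L=\log(eN/D)\ge1$ and $x=\sqrt K/D$, so that $x\le xL\le\sqrt{c_3}$. Since $K\le N$,
\[
12DN^2\le(eN/D)^5(D^2/N)^3\le e^{5L}x^{-6}.
\]
Thus $\Lambda x\le5xL+6x\log(1/x)$, which tends to zero uniformly as $c_3\to0$. If $N<D$, then $\Lambda\sqrt K\le\sqrt D\log(12D^3)$, which gives~\eqref{eq:small} for all but finitely many pairs $(N,D)$. For those pairs, no $K\ge1$ satisfies~\eqref{eq:hyp} once $c_3$ is small.

Now work on the events of Lemma~\ref{lem:noise} and of Lemma~\ref{lem:key} with $t=D/24$. As $c\ge4$, the vector $\gn$ is feasible for~\eqref{eq:bp}. Let $\bm v=\gt-\gn$ and $S=S^\natural$. Minimality gives $\nm{\gn}_1\ge\nm{\gt}_1\ge\nm{\gn}_1-\nm{\bm v_S}_1+\nm{\bm v_{S^c}}_1$, and therefore
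\[
\nm{\bm v}_1\le2\nm{\bm v_S}_1\le2\sqrt K\nm{\bm v}_2 .
\]
This is the first inequality in~\eqref{eq:main}. The matrix $\B(\bm v)$ is the traceless part of $\bm\Sigma(\gt)-\bm\Sigma(\gn)$, and both vectors are feasible, so $\nm{\B(\bm v)}_F\le2\eta$. By Lemma~\ref{lem:key}, \eqref{eq:small} and $d\ge2D/3$,
\[
2\eta\ge\big(d-4t-10\Lambda\sqrt K\big)\nm{\bm v}_2
\ge\Big(\frac{2D}3-\frac D6-\frac D6\Big)\nm{\bm v}_2=\frac D3\nm{\bm v}_2 .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
We show that a shrunken copy of $\gn$ is feasible. Given $\bm A$, the $(i,j)$ entry of $\bm\Delta$ has mean zero and variance $\Sy(i,i)\Sy(j,j)/M$. Hence $\E\nm{\bm\Delta}_F^2=(\tr\Sy)^2/M=\eta^2/(c\tau)$. For $\bm Q=\sum_{k\in S^\natural}\bm a_k\bm a_k^*$ we have $\E\nm{\bm Q}_F^2=KD^2+K(K-1)D\le2KD^2$. By Markov's inequality,
\[
\nm{\bm\Delta}_F\le\eta/2\qquad\text{and}\qquad\nm{\bm Q}_F\le4D\sqrt K
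\]
hold together with probability at least $7/8-4/(c\tau)$. This is at least $3/4$ for large $D$.

Let $\beta=\eta/(8D\sqrt K)$, and take $M$ so large that $\beta\le1$. On the above event,
\[
\nm{\bm\Sigma((1-\beta)\gn)-\Sh}_F=\nm{\beta\bm Q+\bm\Delta}_F\le\eta .
\]
Every solution thus has $\nm{\gt}_1\le(1-\beta)K$, and so $\nm{\gt-\gn}_1\ge\beta K=\sqrt K\eta/(8D)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Put $b=D(\nm{\gn}_1+\sigma^2)$. Since $\Sh=(b/D)\bm I+\B(\gn)+\bm\Delta$ and $\bm a_k^*\bm B_k\bm a_k=d^2$,
\[
\Y_k=b+d^2\gamma_k^\natural+W_k+\bm a_k^*\bm\Delta\bm a_k,\qquad
W_k=\sum_{\ell\ne k}\gamma^\natural_\ell\ip{\bm B_\ell}{\bm a_k\bm a_k^*}.
\]
Given $\bm a_k$, the terms of $W_k$ are independent. Applying Lemma~\ref{lem:mgf} to each, with $\bm U=\pm\gamma^\natural_\ell\bm a_k\bm a_k^*/(2D\nm{\gn}_2)$, gives
\[
\E\exp\frac{|W_k|}{2D\nm{\gn}_2}\le2e^{1/4}<3 .
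\]
By Markov's inequality, a union bound and~\eqref{eq:hyp2}, with probability at least $1-D^{-3/2}$ all $k\in[N]$ satisfy
\[
|W_k|\le2D\nm{\gn}_2\log(3ND^{3/2})\le8D\sqrt K\,\gmax\log(DN)\le D^2\gmin/16 .
\]
By Lemma~\ref{lem:noise} and~\eqref{eq:hyp2}, with probability at least $1-\varepsilon$ all $k$ also satisfy $|\bm a_k^*\bm\Delta\bm a_k|\le D\nm{\bm\Delta}_F\le D^2\gmin/16$. As $D^2\le2d^2$, on both events we have
\[
\left|\frac{\Y_k-b}{d^2}-\gamma_k^\natural\right|\le\frac{\gmin}4\qquad\text{for all }k\in[N].
\]
The normalized score $(\Y_k-b)/d^2$ is therefore at least $\frac34\gmin$ on $S^\natural$ and at most $\frac14\gmin$ elsewhere, which proves $\hat S=S^\natural$. If $K\le N/(3c_\gamma)$, the average normalized score is at most $K\gmax/N+\frac14\gmin\le\frac7{12}\gmin<\frac34\gmin$. This proves $S^\natural\subset S^0$.
\end{proof}

\end{document}
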